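# Signed Harmonic Mean Estimators: the Normalizing Constant from One Posterior Draw

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harmonic mean estimators of a normalizing constant $c$ need an auxiliary density, which is usually fitted to the target beforehand. We show that fitting can be avoided if the auxiliary function may change sign. For every smooth positive density on $\mathbb R^d$ satisfying a growth condition, $1/c$ is the posterior mean of an explicit bounded function of the log density and its first three derivatives at the draw. The identity comes from topological degree and uses no estimate of the mode or covariance.

For targets $e^{-nv}$ satisfying that condition and having a single, nondegenerate critical point, a version with $r\ge3$ derivatives has relative variance $O(n^{-(r-2)})$ from one draw. We give a bound explicit in $d$ for well-conditioned log-concave targets with bounded derivatives, and show that its power of $n$ is optimal.

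Negative weights are essential. On a class of unimodal targets with a Gaussian core and arbitrarily steep tails, one draw and one evaluation give a relative variance exponentially small in $d$. On the same class, every non-negative one-draw estimator that is unbiased for all smooth targets with Gaussian tails needs exponentially many evaluations to reach bounded relative variance. Methods without draws need exponentially many to reach constant accuracy. Finally, no one-draw estimator that is unbiased in this sense and has a fixed budget can have bounded relative variance on both unimodal and multimodal targets.

**Key Words:** Normalizing constant; Generalized Harmonic Mean; Inflated density; Laplace approximation; Topological degree; Evaluation complexity.

## 1 Introduction

Bayesian model comparison requires the integral

$$c=\int_{\mathbb R^d} g(\theta)\,d\theta \tag{1}$$

of an unnormalized posterior density. Draws from $g/c$ are often already available, and the estimators of Newton and Raftery (1994) and Gelfand and Dey (1994) use them by averaging $h/g$, where $h$ integrates to one. Their precision depends on the choice of $h$. Later work fits $h$ to the posterior, as a uniform density on a region of high probability (Robert and Wraith, 2009; Metodiev et al., 2023) or by machine learning (McEwen et al., 2021). Another approach runs a sampler backwards from the draw to a fixed starting distribution (Grosse et al., 2015; Lew et al., 2022). All these weights are non-negative.

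Petris and Tardella (2007) build $h$ from $g$ itself, through a perturbation that adds a known mass. They point out that such an $h$ need not be a probability density. Their construction is centered at a chosen point, in practice the estimated mode, and the added mass has to be tuned. It leads to two questions. Can a precise and unbiased estimator be computed from what $g$ looks like at the draw alone? Does the freedom of sign achieve anything that non-negative weights cannot?

We answer both in the affirmative. Theorem 1 gives a closed-form estimator that is exactly unbiased under a growth condition, with no assumption of convexity or unimodality. Theorems 2 and 3 bound the variance of this estimator and of its higher-order versions on regular unimodal targets, with explicit dependence on the dimension. Theorem 4 shows that, in fixed dimension and at a fixed budget, no estimator has a better rate on the corresponding log-concave class, even if it is biased. Theorem 5 gives the exponential separation from non-negative weights, and shows that unimodality cannot simply be dropped from the variance bounds.

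The restriction to one draw matters when data are simulated from the model, since the generating parameter is then the only exact posterior draw at hand. It also makes $1/c$ an ordinary posterior expectation, so that averages along a stationary chain are unbiased whatever the dependence. With two independent draws, one can instead fit $h$ to the first and evaluate it at the second. Our lower bound for non-negative weights does not apply to that situation.

## 2 Generalized harmonic mean estimators and one-draw rules

Write $g=e^{-V}$ and $\tilde g=g/c$, with $V\in C^\infty(\mathbb R^d)$ and $c<\infty$. The norm of $D^kV$ is its norm as a multilinear form. Let $\varphi$ be the standard normal density on $\mathbb R^d$, and put

$$p_R=Pr\{\chi^2_d\le R^2\},\qquad \varphi_R(z)=\varphi(z)1\{|z|\le R\}/p_R .$$

**Generalized Harmonic Mean (GHM)**

If $h$ is integrable with $\int h=1$ and $\theta\sim\tilde g$, then

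$$W=\frac{h(\theta)}{g(\theta)}\qquad\text{satisfies}\qquad E[W]=\frac1c . \tag{2}$$

The function $h$ may depend on $g$ and may be negative. We measure the error by the relative variance $RV(W)=Var[cW]$.

**One-draw rules**

An *evaluation* at a point reveals $V$ and all its derivatives there. A *one-draw rule with budget $m$* receives $\theta\sim\tilde g$ and an independent random seed. It makes an evaluation at $\theta$ and at no more than $m-1$ other points, chosen sequentially, and returns a real number $W$. It is *local of order $r$* if $m=1$ and it uses only derivatives up to order $r$. We count evaluations and do not count arithmetic.

Let $\mathcal Q$ be the set of potentials that coincide, outside a bounded set, with a quadratic polynomial having positive definite Hessian. A rule is *unbiased* if $E[W]=1/c$ for every $V\in\mathcal Q$. Our lower bounds use only this requirement. Our rules are unbiased on the larger class of *admissible* potentials, those for which, as $|\theta|\to\infty$,

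**A1** $\quad V(\theta)\to\infty$,

**A2** $\quad |\nabla V(\theta)|^2/(1+\|\nabla^2V(\theta)\|)\to\infty$.

For example, a Gaussian prior gives an admissible potential whenever the log likelihood has bounded gradient and Hessian. This covers logistic regression and Student regression with known scale, which can be multimodal.

## 3 A new source of weights and its error control

The following lemma supplies the known mass.

**Lemma 1.** *Assume A1. Let $\Psi:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, with $\{|\Psi|\le R\}$ bounded. Suppose that $\Psi$ and $\nabla V$ are joined by a continuous homotopy whose zeros all lie in one bounded set. Then*

$$h=\varphi_R(\Psi)\,\det D\Psi \tag{3}$$

*is bounded, has bounded support and integrates to one.*

*Proof -* Let $\Omega$ be a large open ball containing both bounded sets. If a continuously differentiable function tends to infinity and has no critical points outside a bounded set, its gradient has Brouwer degree one on every sufficiently large ball (Amann, 1982). By homotopy invariance, $\deg(\Psi,\Omega,0)=1$. Since $\Psi(\partial\Omega)$ misses the ball $\{|z|\le R\}$, the degree is one at every $z$ in that ball. The area formula and Sard's theorem give

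$$\int h=\int\varphi_R(z)\sum_{\theta\in\Psi^{-1}(z)}\operatorname{sign}\det D\Psi(\theta)\,dz=\int\varphi_R(z)\deg(\Psi,\Omega,z)\,dz=1 .$$

These properties of the degree can be found in Deimling (1985, Chapter 1). ⋄

**Example.** The choice $\Psi=\nabla V$ gives the local rule of order two

$$W_0=\frac{\varphi_R(\nabla V(\theta))\,\det\nabla^2V(\theta)}{g(\theta)} . \tag{4}$$

It is unbiased for every admissible $V$. The weight is positive near a nondegenerate mode and negative near a saddle point of odd index. Additional modes are thus offset by saddles that the rule never has to locate.

Rule (4) is suited to targets of unit scale. To remove this limitation, fix $\lambda>0$ and a smooth function $f$ with $f(t)=t$ for $t\ge\lambda$ and $0<f(t)\le\lambda$ otherwise. Put $H=\nabla^2V$, let $LL^\top$ be the Cholesky factorization of the matrix $f(H)$, and set

$$\Psi=L^{-1}\nabla V,\qquad W=\frac{\varphi_R(\Psi(\theta))\det D\Psi(\theta)}{g(\theta)} . \tag{5}$$

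**Theorem 1.** *For every $\lambda,R>0$, rule (5) is local of order three. For every admissible $V$ it is bounded and satisfies $E[W]=1/c$. Wherever $H\succ\lambda I$,*

$$W=\frac{1\{|\Psi|\le R\}}{p_R}\;\frac{\det(I-M)}{\hat c_L(\theta)},\qquad 
\hat c_L(\theta)=\frac{(2\pi)^{d/2}}{\sqrt{\det H}}\;e^{-V+\frac12\nabla V^\top H^{-1}\nabla V}, \tag{6}$$

*where, with $A_{ijk}=D^3V[L^{-\top}e_i,L^{-\top}e_j,L^{-\top}e_k]$,*

$$M_{ji}=\sum_{k<j}A_{ijk}\Psi_k+\tfrac12A_{ijj}\Psi_j .$$

*For every Gaussian target whose precision matrix exceeds $\lambda I$, we have $RV(W)=1/p_R-1$.*

*Proof -* We have $|\Psi|^2\ge|\nabla V|^2/(\lambda+\|H\|)$, which tends to infinity by A2. The matrices $(1-t)I+tL^{-1}$ are triangular with positive diagonal. Applying them to $\nabla V$ gives the homotopy required in Lemma 1. Hence $h$ integrates to one, and $h/g$ is bounded because $g$ is continuous and positive.

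Suppose $H\succ\lambda I$. Let $\partial_i$ denote the derivative in direction $L^{-\top}e_i$, and put $\Gamma_i=L^{-1}\partial_iL$. This matrix is lower triangular. Differentiating $H=LL^\top$ gives $\Gamma_i+\Gamma_i^\top=(A_{ijk})_{j,k}$, and differentiating $\Psi$ gives $\partial_i\Psi=e_i-\Gamma_i\Psi$. Therefore $D\Psi\,L^{-\top}=I-M$, which proves (6).

For a Gaussian target, $M=0$, $\hat c_L=c$ and $\Psi(\theta)$ is standard normal. ⋄

**Remark 1.** *The quantity $\hat c_L(\theta)$ is the Laplace approximation obtained from the quadratic Taylor polynomial at the draw. Formula (6) shows how a determinant removes its bias. The proof uses A2 only to ensure that $\{|\Psi|\le R\}$ is bounded.*

Because the mean is known exactly, a variance bound only requires $h/g$ to be nearly constant.

**Lemma 2.** *Suppose that $\int h=1$ and $h/g=\gamma\,1_Ae^{\xi}$, where $\gamma>0$ is constant, $|\xi|\le1$ on $A$, and $Pr\{\theta\notin A\}\le1/2$. Then*

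$$RV(h/g)\le90\left(E[\xi^21_A]+Pr\{\theta\notin A\}\right).$$

*Proof -* Put $Y=1_Ae^\xi$. Then $cW=Y/E[Y]$, $E[Y]\ge1/(2e)$, and $(Y-1)^2\le3\xi^21_A+1_{A^c}$. The claim follows from $Var[Y]\le E[(Y-1)^2]$. ⋄

We shall use two further facts. First, if a real matrix $M$ has nuclear norm $\|M\|_1\le1/2$, then $\det(I+M)>0$ and

$$|\log\det(I+M)|\le2\|M\|_1 . \tag{7}$$

Indeed, the absolute values of its eigenvalues sum to at most $\|M\|_1$.

Second, let $X$ have density proportional to $e^{-U}$ on $\mathbb R^d$, or on a ball centered at $x_0$, where $\nabla U(x_0)=0$ and $\nabla^2U\succeq\alpha I$. Integrating the divergence of $|x-x_0|^p(x-x_0)e^{-U}$ gives $\alpha E|X-x_0|^{p+2}\le(d+p)E|X-x_0|^p$. Iteration yields

$$\|X-x_0\|_p:=\left(E|X-x_0|^p\right)^{1/p}\le\sqrt{(d+p)/\alpha},\qquad p\ge2 . \tag{8}$$

## 4 Investigation of the new class of estimators

### 4.1 Variance of the closed-form rule

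Let $\theta^*$ be a critical point with positive definite Hessian $H^*$. Put $|u|_*^2=u^\top H^*u$ and $s=|\theta-\theta^*|_*$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $V$ be admissible and $R\ge\sqrt d$. Suppose that:*

- *on $\{s\le2R\}$, $H\succ\lambda I$ and $D^3V$ has norm at most $\varepsilon$ with respect to $|\cdot|_*$;*
- *on $\{s>2R\}$, $|\Psi|>R$;*
- *$\varepsilon R^3\le1/C$ and $\tau:=Pr\{s>R/2\}\le1/2$.*

*Then rule (5) satisfies $RV(W)\le C(d^3\varepsilon^2+\tau)$.*

*Proof -* On $\{s\le2R\}$, Taylor's theorem gives $(1-\varepsilon s)H^*\preceq H\preceq(1+\varepsilon s)H^*$ and

$$|\Psi|^2=s^2+O(\varepsilon s^3),\qquad V=V(\theta^*)+\tfrac12s^2+O(\varepsilon s^3),\qquad \log\det H=\log\det H^*+O(d\varepsilon s).$$

The tensor $A$ has norm at most $2\varepsilon$. Row $j$ of $M$ is $A[\cdot,e_j,z]$ for a vector $z$ with $|z|\le|\Psi|$. Summing the lengths of the rows gives $\|M\|_1\le2d\varepsilon|\Psi|$.

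By (6) and (7), Lemma 2 applies on the set $\{|\Psi|\le R\}$ with $|\xi|=O(\varepsilon(\sqrt d+s)^3)$. This set contains $\{s\le R/2\}$ and is contained in $\{s\le2R\}$. On the latter $H\succeq H^*/2$, so (8) gives $E[(\sqrt d+s)^61\{s\le2R\}]=O(d^3)$. ⋄

The bound does not involve the position of the mode or the condition number of $H^*$.

### 4.2 Rules of higher order in high-dimensional problems

To improve the rate, we fit a convex surrogate to the derivatives at the draw. We then transport the surrogate to the standard normal and evaluate the transport at that same draw. The total derivative in (3) accounts for the dependence of the fit on the draw.

Fix $r\ge3$ and $\kappa\ge2$. The regularity conditions are

$$\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I,\qquad \|D^kV\|\le\varepsilon^{k-2}\quad(3\le k\le r). \tag{9}$$

For a posterior based on $n$ observations and rescaled by $\sqrt n$, the usual size of $\varepsilon$ is $n^{-1/2}$.

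**Theorem 3.** *There are constants $b,C$, depending only on $r$ and $\kappa$, such that for every $d$ and $R\ge C\sqrt d$ there is a local rule $W_r$ of order $r$ with the following properties. The rule depends only on $r,\kappa,d,R$.*

*(i) For every admissible $V$, it is bounded and $E[W_r]=1/c$.*

*(ii) Let $V$ be admissible, with a critical point $\theta^*$. Suppose that (9) holds on $B=\{|\theta-\theta^*|\le\kappa bR\}$ and that $|\nabla V|>bR$ outside $B$. If $\varepsilon^{r-2}R^r\le1/C$ and $\tau:=Pr\{|\theta-\theta^*|>R/b\}\le1/2$, then*

$$RV(W_r)\le C\left(d^r\varepsilon^{2(r-2)}+e^{-R^2}+\tau\right).$$

The transport is the heat flow map of Kim and Milman (2012), written with the rotation used by Pisier (1986). Put $\alpha=1/(4\kappa)$ and $\beta=4\kappa$. Let $\mathcal U$ consist of the smooth $U$ with $\alpha I\preceq\nabla^2U\preceq\beta I$ whose derivatives grow at most polynomially, and write $Z_U=\int e^{-U}$. In a *smooth family*, all derivatives in $x$ and in the parameter have polynomial growth in $x$, locally uniformly in the parameter.

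**Lemma 3.** *There are diffeomorphisms $T_U$, $U\in\mathcal U$, depending smoothly on the parameter in any smooth family, and a constant $C_0=C_0(\kappa)$, such that:*

*(a) $\varphi(T_U)\det DT_U=e^{-U}/Z_U$. The value $T_U(x)$ is unchanged if a constant is added to $U$, or if $U$ and $x$ are translated together. If $\nabla^2U\equiv I$, then $T_U=\nabla U$.*

*(b) $\|(DT_U)^{-1}\|\le C_0$, $\ |T_U|\le C_0(\sqrt d+|\nabla U|)$ and $|\nabla U|\le C_0(\sqrt d+|T_U|)$.*

*(c) If a dot denotes the derivative with respect to a real parameter, then*

$$|\dot T_U(x)|\le C_0\sup_X\|\nabla\dot U(X)\|_2,\qquad |\dot Z_U/Z_U|\le\sup_X\|\dot U(X)\|_2 .$$

*The suprema are over random vectors with $\|X-x\|_p\le C_0(\sqrt{d+p}+|\nabla U(x)|)$ for all $p\ge2$.*

*Proof -* Let $X$ have density $e^{-U}/Z_U$ and let $G$ be an independent standard normal vector. For $0\le t\le\pi/2$, put

$$X_t=X\cos t+G\sin t,\qquad Y_t=-X\sin t+G\cos t .$$

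Given $X_t=x$, the density of $Y_t$ is proportional to $e^{-\Phi(x,y)}$, where

$$\Phi(x,y)=U(x\cos t-y\sin t)+\tfrac12|x\sin t+y\cos t|^2 .$$

We have $\nabla_y^2\Phi\succeq\alpha I$ and $\|\nabla_y\nabla_x\Phi\|\le\beta$. The inequality of Brascamp and Lieb (1976) states that a density whose potential has Hessian at least $\alpha I$ satisfies $Var[F]\le\alpha^{-1}E|\nabla F|^2$. Consequently, under this conditional law,

$$|Cov(Y_t,F(Y_t))|\le\alpha^{-1}\|\nabla F(Y_t)\|_2 . \tag{10}$$

Let $w_t(x)=E[Y_t\mid X_t=x]$. Differentiation under the integral shows that $w_t$ is smooth in $t$, $x$ and the parameter, with

$$D_xw_t=-Cov(Y_t,\nabla_x\Phi),\qquad \dot w_t=-Cov(Y_t,\dot U(X)).$$

By (10), $\|D_xw_t\|\le\beta/\alpha$.

Solve $dx_t/dt=w_t(x_t)$ with $x_0=x$, and set $T_U(x)=x_{\pi/2}$. All the flow maps and their inverses have Lipschitz constant at most $e^{\pi\beta/(2\alpha)}$. Since $dX_t/dt=Y_t$, the density $\rho_t$ of $X_t$ satisfies $\partial_t\rho_t+\operatorname{div}(\rho_tw_t)=0$. This gives the change of variables formula in (a). Translating $U$ and $x$ by $a$ adds $a\cos t$ to $x_t$ and leaves $x_{\pi/2}$ unchanged. For $U=|x|^2/2$ we have $w_t=0$. This proves (a).

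We may now place the minimum of $U$ at the origin, so that $\alpha|x|\le|\nabla U(x)|\le\beta|x|$. Then $|\nabla_y\Phi(x,0)|\le(\beta+1)|x|$, and the minimizer of $\Phi(x,\cdot)$ has norm at most $(\beta+1)|x|/\alpha$. By (8), conditionally on $X_t=x$,

$$\|Y_t\|_p\le C(\sqrt{d+p}+|x|).$$

In particular $|w_t(x)|\le C(\sqrt d+|x|)$. Gronwall's inequality, applied in both directions of time, gives $|x_t|\le C(\sqrt d+|x|)$ and $|x|\le C(\sqrt d+|T_U(x)|)$. This proves (b).

It also shows that the conditional law of $X=x_t\cos t-Y_t\sin t$ given $X_t=x_t$ satisfies the moment condition in (c). By (10), $|\dot w_t(x_t)|\le\alpha^{-1}\|\nabla\dot U(X)\|_2$ under that law. Variation of constants gives the bound on $\dot T_U$. Finally $\dot Z_U/Z_U=-E[\dot U(X)]$, and the law of $X$ is the conditional law at $t=\pi/2$. ⋄

*Proof of Theorem 3 -* Constants depend only on $r$ and $\kappa$. Take $b=(1+\kappa)\max(C_0,1)$ and $R\ge b\sqrt d$. By Lemma 3(b),

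$$|T_U|\le R\ \Longrightarrow\ |\nabla U|\le bR,\qquad |\nabla U|\le\kappa R/b\ \Longrightarrow\ |T_U|\le R . \tag{11}$$

Choose $\rho=C_1R$ so large that, whenever $|\nabla U(x)|\le\kappa^2bR$, every $X$ in Lemma 3(c) satisfies

$$Pr\{|X-x|\ge\rho\}\le e^{-4R^2}. \tag{12}$$

Markov's inequality with $p=4R^2$ shows that this is possible.

*The surrogate.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define

$$P^+_\theta(u)=\sum_{k=3}^{r-1}\frac{D^kV(\theta)[u^k]}{k!},\qquad Q_\theta(u)=\tfrac12u^\top\nabla^2V(\theta)u+\chi(|u|/\rho)P^+_\theta(u).$$

Let $J(\kappa,\varepsilon)$ be the compact set of arrays $(D^2V,\dots,D^{r-1}V)$ obeying the bounds in (9). Put $\varepsilon_0=1/(C_2\rho)$. For an array in $J(2\kappa,2\varepsilon_0)$, the Hessian of $\chi P^+_\theta$ has norm at most $C\sum_{k=3}^{r-1}(2\varepsilon_0\rho)^{k-2}$. This is at most $1/(4\kappa)$ if $C_2$ is large, and then $Q_\theta\in\mathcal U$.

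Choose a smooth function $\omega$ of the array, with values in $[0,1]$, equal to one near $J(\kappa,\varepsilon_0)$ and zero outside $J(2\kappa,2\varepsilon_0)$. Set

$$U_\theta(\theta+u)=V(\theta)+\nabla V(\theta)\cdot u+\omega\,Q_\theta(u)+(1-\omega)\tfrac12|u|^2 .$$

For every $V$ this is a smooth family in $\mathcal U$. Define $\Psi(\theta)=T_{U_\theta}(\theta)$, and define $W_r$ by (2) and (3). By Lemma 3(a), $\Psi(\theta)$ depends only on the derivatives of $V$ at $\theta$ up to order $r-1$. Hence $W_r$ has order $r$.

*Part (i).* Replace $\omega$ by $t\omega$, for $0\le t\le1$. This gives a homotopy from $\nabla V$ to $\Psi$. The surrogate has gradient $\nabla V(\theta)$ at $\theta$ throughout. By Lemma 3(b) and A2, the norm of the homotopy tends to infinity with $|\theta|$, uniformly in $t$. Lemma 1 applies.

*Part (ii).* The hypothesis on $\varepsilon$ implies $\varepsilon\le\varepsilon_0$, so $\omega=1$ near $B$. By (11), the set $A=\{|\Psi|\le R\}$ lies in $B$ and contains $\{|\theta-\theta^*|\le R/b\}$.

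Write $D\Psi=DT_{U_\theta}(\theta)(I+M)$, where $DT_{U_\theta}M$ is the derivative through the parameter of $U_\theta$. Since $U_\theta(\theta)=V(\theta)$, Lemma 3(a) gives

$$W_r=\frac{1_A}{p_R}\,\frac{\det(I+M)}{Z_{U_\theta}} . \tag{13}$$

For $\theta\in B$, the function $U_\theta(x)$ equals the Taylor polynomial of $V$ of degree $r-1$ at $\theta$, minus $(1-\chi(|u|/\rho))P^+_\theta(u)$, where $u=x-\theta$. Differentiate in $\theta$ along a unit vector $e$, keeping $x$ fixed. The derivative of the Taylor polynomial telescopes to $D^rV(\theta)[e,u^{r-1}]/(r-1)!$. The other term vanishes for $|u|<\rho$. Therefore

$$|\dot U_\theta|\le C\varepsilon^{r-2}|u|^{r-1}+C|u|^r1\{|u|\ge\rho\},\qquad 
|\nabla\dot U_\theta|\le C\varepsilon^{r-2}|u|^{r-2}+C|u|^r1\{|u|\ge\rho\}.$$

Put $s=\sqrt d+|\theta-\theta^*|$, and note that $|\nabla V(\theta)|\le\kappa|\theta-\theta^*|$ on $B$. Lemma 3, inequality (12) and the Cauchy–Schwarz inequality give

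$$\|M\|\le C(\varepsilon^{r-2}s^{r-2}+R^re^{-R^2}),\qquad |\nabla_\theta\log Z_{U_\theta}|\le C(\varepsilon^{r-2}s^{r-1}+R^re^{-R^2}).$$

Use $\|M\|_1\le d\|M\|$ in (7), and integrate the second bound along the segment from $\theta^*$ to $\theta$. As $d\le s^2$ and $s\le CR$, we obtain on $B$

$$|\xi|\le C(\varepsilon^{r-2}s^r+e^{-R^2/2}),\qquad \xi:=\log\det(I+M)-\log Z_{U_\theta}+\log Z_{U_{\theta^*}} .$$

The hypotheses on $R$ and $\varepsilon$ ensure $\|M\|_1\le1/2$ and $|\xi|\le1$. By (8), $E[s^{2r}1_B]\le Cd^r$. Applying Lemma 2 to (13) completes the proof. ⋄

**Example.** Fix an admissible $v$ with a single critical point, at which its Hessian is positive definite. Let $V=nv$ and $R=\log n$. Choose a fixed small ball about the mode on which the Hessian of $v$ is nearly constant. Outside this ball, the posterior probability is exponentially small in $n$, and the map in (5) has $|\Psi|^2\ge n/C$ by A2. Inside it, $|\Psi|\ge3s/4$ for large $n$, with $s$ as in Theorem 2, and the posterior has Gaussian tail bounds. Theorem 2 therefore gives $RV(W)=O(1/n)$.

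Similarly, Theorem 3 applies to $V(\theta)=nv(\theta/\sqrt n)$ with a sufficiently large fixed $\kappa$. It gives $RV(W_r)=O(n^{-(r-2)})$. The function $v$ need not be convex, and both estimators are exactly unbiased for every $n\geq2$ for which they are defined.

### 4.3 Optimality of the rate

Let $\mathcal C_r(\varepsilon)$ be the class of potentials satisfying (9) on all of $\mathbb R^d$. Their modes may lie anywhere.

**Theorem 4.** *Let $0<\varepsilon\le1/2$.*

*(i) There is $C=C(r,\kappa)$ such that, if $\varepsilon^{r-2}(d+\log(1/\varepsilon))^{r/2}\le1/C$, a choice of $R$ depending only on $r,\kappa,d,\varepsilon$ gives*

$$\sup_{\mathcal C_r(\varepsilon)}RV(W_r)\le C\,d^r\varepsilon^{2(r-2)} .$$

*(ii) Consider any estimator $W$, biased or not, that uses at most $m$ evaluations, some of which may be at independent posterior draws. There is $C'=C'(r,m)$ such that*

$$\sup_{\mathcal C_r(\varepsilon)}E[(cW-1)^2]\ge\varepsilon^{2(r-2)}/C' .$$

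*Proof -* Members of $\mathcal C_r(\varepsilon)$ are admissible, and satisfy $|\nabla V|\ge|\theta-\theta^*|/\kappa$. By (8), $\tau\le e^{-R^2/C}$ for $R\ge C\sqrt d$. Taking $R^2$ to be a large multiple of $d+\log(1/\varepsilon)$ in Theorem 3 proves (i).

For (ii), let $V_0=|\theta|^2/2$, and divide $\{0<\theta_1<1\}$ into $8m$ slabs of equal width. Under $V_0$, some slab receives an evaluation with probability at most $1/8$. Form $V_1$ by adding to $V_0$ a non-negative smooth bump in $\theta_1$, supported in that slab, of fixed shape and height $\delta=\varepsilon^{r-2}/C$.

For a large $C=C(r,m)$, we have $V_1\in\mathcal C_r(\varepsilon)$, and the laws of $m$ draws differ by at most $1/8$ in total variation. The two laws of $W$ then differ by at most $1/4$. The normalizing constants differ by a relative amount at least $\delta/C$. Under one of the two targets, $W$ must therefore have relative error at least $\delta/(3C)$ with probability at least $3/8$. ⋄

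Thus exact unbiasedness costs nothing in the power of $\varepsilon$. We do not claim that the power of $d$ is optimal.

## 5 The need for negative weights

In this section $R=2\sqrt d$. Let $\mathcal G$ consist of the $V\in\mathcal Q$ for which there is a point $a$ such that:

**G1** $\quad V(\theta)=|\theta-a|^2/2+\text{const}$ for $|\theta-a|\le R$;

**G2** $\quad |\nabla V(\theta)|>R$ for $|\theta-a|>R$;

**G3** $\quad Pr\{|\theta-a|>R\}\le e^{-d/2}$.

These targets have a Gaussian core and exactly one critical point. Their derivatives outside the core may be arbitrarily large. The standard normal satisfies G3 with room to spare, since $1-p_R\le(4e^{-3})^{d/2}$.

**Theorem 5.** *The unbiased rule (4), which has budget one, satisfies $RV(W_0)\le3e^{-d/2}$ on $\mathcal G$. Define a subclass $\mathcal G'$ and a number $N$ in either of the following ways:*

*(a) $\mathcal G'$ consists of the members with $\frac12I\preceq\nabla^2V\preceq\frac32I$, and $N\ge2$ is an arbitrary integer;*

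*(b) $d\ge2$, $\mathcal G'$ consists of the members with $|a|\le25\sqrt d$, and $N=\lceil e^{(d-1)/8}\rceil$.*

*In both cases the following statements hold.*

*(i) Every non-negative unbiased one-draw rule with budget $m$ has $1+RV(W)\ge N/(64m)$ on some member of $\mathcal G'$.*

*(ii) Every unbiased one-draw rule with budget $m$ has $1+RV(W)\ge N/(64m)$ either on a member of $\mathcal G'$ or on a member of $\mathcal Q$ with at least two modes.*

*(iii) Any procedure without posterior draws that estimates $\log c$ within a prescribed additive error, with probability at least $2/3$ throughout $\mathcal G'$, needs a budget of at least $N/9$ evaluations.*

In case (a), $N$ is arbitrary. Hence no finite budget gives a non-negative unbiased rule bounded relative variance, even on well-conditioned log-concave targets in dimension one. The requirement of unbiasedness on all of $\mathcal Q$ is essential: rule (4) itself is non-negative on $\mathcal G$.

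The next lemma combines two targets so that each keeps almost all its weight.

**Lemma 4.** *Fix an unbiased one-draw rule. Let $V,V'\in\mathcal Q$, with $\Delta=\operatorname{supp}(V-V')$ compact, and let $O,O'$ be bounded open sets with disjoint closures. Let $\delta$ be the probability, under $V$, that the draw falls outside $O$ or some evaluation falls in $\Delta\setminus O$. Define $\delta'$ likewise for $V'$ and $O'$.*

*Suppose that $\delta+\delta'\le\bar\delta$ and that $1+RV(W)<1/(8\bar\delta)$ under both targets. Then there is $V^*\in\mathcal Q$, equal to $V$ on $O$ and to $V'$ on $O'$, under which $Pr\{W<0\}>0$ and $1+RV(W)\ge1/(8\bar\delta)$.*

*Proof -* Put $V^*=(1-\zeta)V+\zeta V'$, where $\zeta$ is smooth, takes values in $[0,1]$, and equals zero near $\overline O$ and one near $\overline{O'}$.

Let $A$ be the set of pairs of a draw and a seed for which the draw is in $O$ and the run on $V$ avoids $\Delta\setminus O$. Define $A'$ likewise. These sets are disjoint. On $A$ the runs on $V$ and $V^*$ coincide, and on $A'$ the runs on $V'$ and $V^*$ coincide.

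Write $\mu(A)=cE[W1_A]$ under $V$, and define $\mu'$ and $\mu^*$ in the same way. Each has total mass one. Each is obtained by integrating $W$ times the unnormalized density over draws and seeds, so $\mu^*(A)=\mu(A)$ and $\mu^*(A')=\mu'(A')$. The Cauchy–Schwarz inequality gives

$$\mu^*(A\cup A')\ge2-\sqrt{\delta/(8\bar\delta)}-\sqrt{\delta'/(8\bar\delta)}\ge\tfrac32 .$$

The complement $S$ of $A\cup A'$ thus has $\mu^*(S)\le-1/2$, and $W$ must take negative values.

The hypotheses imply $\bar\delta<1/8$, so the constant $c^*$ of $V^*$ is at least $\max(c,c')/2$. Since $e^{-V^*}\le e^{-V}+e^{-V'}$, the probability of $S$ under $V^*$ is at most $(c\delta+c'\delta')/c^*\le2\bar\delta$. Another application of Cauchy–Schwarz gives $1/4\le2\bar\delta\,(1+RV(W))$ under $V^*$. ⋄

*Proof of Theorem 5 -* On $\mathcal G$, rule (4) is a constant multiple of $1\{|\theta-a|\le R\}$. Its relative variance is at most $e^{-d/2}/(1-e^{-d/2})\le3e^{-d/2}$. We now construct a finite family in $\mathcal G'$. Write $B(x,\ell)$ for an open ball.

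*Step 1: nested balls.* Let $\psi$ be smooth and compactly supported in $B(0,1)$, with $\psi(x)=x_1$ on $B(0,1/2)$. Choose $0<\eta\le1/4$ with $\eta\|\nabla^2\psi\|\le1/2$, and put $\ell_j=\ell_0(2/\eta)^j$. For $\sigma\in\{-1,1\}^N$, define

$$a_N=0,\qquad a_{j-1}=a_j+\sigma_j\eta\ell_je_1,\qquad B_j(\sigma)=B(a_j,\ell_j),$$

$$v_\sigma(\theta)=\tfrac12|\theta|^2-\sum_{j=1}^N\sigma_j\eta\ell_j^2\,\psi\!\left(\frac{\theta-a_j}{\ell_j}\right)+\tfrac12\sum_{j=1}^N\eta^2\ell_j^2 .$$

The ball $B_{j-1}$ lies in $B(a_j,\ell_j/2)$, where term $j$ is affine. Its two possible positions have closures with disjoint projections on the first axis.

At any point, at most one term of the first sum has nonzero Hessian. Hence $\frac12I\preceq\nabla^2v_\sigma\preceq\frac32I$. Completing the square successively gives $v_\sigma=|\theta-a_0|^2/2$ on $B_0$. Both the ball $B_j$ and the result of any evaluation outside it depend only on $\sigma_{j+1},\dots,\sigma_N$.

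In case (a), take $V=v_\sigma$ with $\ell_0$ large. Then $V\in\mathcal G'$ and $Pr\{\theta\notin B_0\}\le1/N$.

*Step 2: moving the mode in case (b).* Choose $\ell_0$ so that $\ell_N=1$. There are unit vectors $u_1,\dots,u_N$ orthogonal to $e_1$ with pairwise angles at least $60^\circ$. Indeed, the caps of angular radius $60^\circ$ about a maximal such set cover the unit sphere of $\mathbb R^{d-1}$, and each has normalized measure at most $e^{-(d-1)/8}$ (Ball, 1997, Lemma 2.2).

Put $\rho=R+1$ and $a=a_0(\sigma)+8\rho u_i$, so that $|a|\le25\sqrt d$. Let $K(\sigma,i)$ be the union of $B(a,2\rho)$ and the open tube of radius $\ell_0/4$ about the segment $[a_0,a]$. Outside $B_0$, this set lies in the cone with apex $a_0$, axis $u_i$ and half-angle $\arcsin(1/4)$. Consequently,

$$\text{for fixed }\sigma,\text{ the sets }K(\sigma,i)\setminus B_0(\sigma)\text{ are pairwise disjoint.} \tag{14}$$

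Take a smooth vector field, compactly supported in the tube and equal to $a_0-a$ near the segment. Its time-one flow $\Phi_1$ sends $a+x$ to $a_0+x$ for small $x$. For small $s>0$, let $\Phi_2$ be a radial diffeomorphism, compactly supported in $B(a,2\rho)$, that sends $a+x$ to $a+sx$ for $|x|\le\rho$.

The function $w=v_\sigma\circ\Phi_1\circ\Phi_2$ has the single critical point $a$. It differs from $v_\sigma$ only on a compact subset of $K(\sigma,i)$. On $\overline{B(a,\rho)}$ it equals $s^2|\theta-a|^2/2$, and this ball is a sublevel set of $w$.

Let $F$ be smooth and convex, with $F(t)=t/s^2$ for $t\le s^2R^2/2$ and $F'(t)=\Lambda$ for $t\ge s^2\rho^2/2$. Set $V_{\sigma,i}=F(w)$. This potential belongs to $\mathcal Q$ and satisfies G1. On $R<|\theta-a|\le\rho$, its value and radial derivative are at least those of $|\theta-a|^2/2$.

Outside $B(a,\rho)$, the quantity $|\nabla w|$ is bounded below. As $\Lambda\to\infty$, the gradient of $V_{\sigma,i}$ there becomes uniformly large and the integral of $e^{-V_{\sigma,i}}$ there tends to zero. Thus $V_{\sigma,i}\in\mathcal G'$ and $Pr\{\theta\notin K(\sigma,i)\}\le1/N$ for large $\Lambda$. The family is finite, so one $s$ and one $F$ serve for all its members.

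*Step 3: statements (i) and (ii).* We write the argument for case (b). In case (a), omit $i,i'$ and take all the sets $K$ to be empty.

Choose $\sigma$, an index $j\in\{1,\dots,N\}$, and an ordered pair $i\ne i'$, independently and uniformly. Obtain $\sigma'$ by reversing $\sigma_j$. Put

$$V=V_{\sigma,i},\quad O=B_{j-1}(\sigma)\cup K(\sigma,i),\qquad V'=V_{\sigma',i'},\quad O'=B_{j-1}(\sigma')\cup K(\sigma',i').$$

The closures of $O$ and $O'$ are disjoint. For the small balls and tubes, this follows by projecting on the first axis. For the large balls, observe that $O'$ lies within distance $2\rho$ of its segment, whereas $a$ is at distance at least $4\sqrt3\rho-2>4\rho$ from that segment. The same holds with the two roles exchanged.

The support $\Delta$ of $V-V'$ satisfies

$$\Delta\setminus O\subset\big(B_j(\sigma)\setminus B_{j-1}(\sigma)\big)\cup\big(K(\sigma',i')\setminus B_0(\sigma')\big).$$

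The run on $V$ does not depend on $j$ or $i'$. Since the $N$ shells are disjoint, it visits the first set with probability at most $m/N$. By (14), it visits the second with probability at most $m/(N-1)$. The draw misses $O$ with probability at most $1/N$.

The average of $\delta$ in Lemma 4 is therefore at most $4m/N$. By symmetry, so is the average of $\delta'$. Some pair has $\delta+\delta'\le8m/N$, and Lemma 4 with $\bar\delta=8m/N$ proves (i) and (ii). The potential $V^*$ retains the modes of both $V$ and $V'$.

*Step 4: statement (iii).* From each $V$ in the family, subtract $k$ times a smooth, radially nonincreasing bump centered at its mode, with values in $[0,1]$ and equal to one on the Gaussian core. Support the bump in $B(a,\rho)$ in case (b). In case (a), support it in $B_0$, scale it with $\ell_0$, and increase $\ell_0$ so that the Hessian bounds persist. The new potential belongs to $\mathcal G'$, and its normalizing constant is at least $e^kc/3$. For large $k$, no single answer is accurate for both targets.

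Choose $\sigma$ and $i$ uniformly. First run the procedure on $v_\sigma$ in case (a), or on $F(v_\sigma)$ in case (b). Reveal the signs in the order $\sigma_N,\sigma_{N-1},\dots$, revealing a new one whenever the current evaluation lies in the smallest known ball. After a sign is revealed, that evaluation lies in the next ball with probability at most $1/2$. Each evaluation thus reveals at most two signs on average. The probability of reaching $B_0$ is at most $2m/N$.

By (14), the probability of reaching $K(\sigma,i)\setminus B_0$ is at most $m/N$. If neither set is reached, this run coincides with the runs on $V$ and on its modified version. Their average success probabilities therefore sum to at most $1+3m/N$. If both are at least $2/3$, then $m\ge N/9$. ⋄

## 6 Connections with other solutions

**Inflated densities**

In one dimension, as the added mass tends to zero, the weight of Petris and Tardella (2007) becomes $-\operatorname{sign}(\theta)g'(\theta)/(2g(0))$. It is the derivative of a function whose total increase along the line is one. In (3), that function is the distribution function of $\varphi_R$ evaluated at $\Psi(\theta)$, so the slope of $V$ replaces the chosen origin. Their use of a weight that depends on $g$ and need not be positive is the starting point of this paper.

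**Laplace approximation and fitted weights**

Lewis and Raftery (1997) insert posterior estimates of the mode and covariance into the Laplace formula. Expansions about the mode in growing dimension are studied by Katsevich (2024). These approximations are not exactly unbiased. Weights fitted on independent draws retain unbiasedness, and remain appropriate for multimodal targets. Theorem 5(ii) shows that no unbiased one-draw rule of fixed budget can replace them in general.

Our estimates can be negative, and their reciprocals are not unbiased for $c$. Rule (6) is explicit, whereas $W_r$ requires integrals of the convex surrogate. Theorems 3 and 4 concern evaluations of the target, not running time.

**Degree and score transformations**

The degree formula is classical, and integrals of a Gaussian against a signed Jacobian are familiar in physics (Parisi and Sourlas, 1982). Related Jacobians occur in the density of minimum contrast estimators (Skovgaard, 1990) and in proposals obtained by solving randomized equations (Bardsley et al., 2014). Rugh (1997) expresses temperature as the average of a local function of derivatives. We know of no earlier use of the degree to estimate a normalizing constant from a posterior draw.

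**Lower bounds and reversed samplers**

The hidden bump in Theorem 4 follows Bakhvalov (1959). Nested hiding of a minimizer goes back to Nemirovsky and Yudin (1983), and narrow valleys are used by Vavasis (1993). Combining compatible sets of evaluations is a standard device in query complexity (Blum and Impagliazzo, 1987). Here it is applied to the requirement that a weight have total mass one.

With a fixed budget, the reversed samplers of Grosse et al. (2015) and Lew et al. (2022) are non-negative unbiased one-draw rules whenever they access the target only through evaluations. Theorem 5(i) applies to all of them.

## References

H. Amann. A note on degree theory for gradient mappings. *Proceedings of the American Mathematical Society*, 85:591–595, 1982.

N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, 4:3–18, 1959.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, pages 1–58. Cambridge University Press, 1997.

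J. M. Bardsley, A. Solonen, H. Haario, and M. Laine. Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. *SIAM Journal on Scientific Computing*, 36:A1895–A1910, 2014.

M. Blum and R. Impagliazzo. Generic oracles and oracle classes. In *28th Symposium on Foundations of Computer Science*, pages 118–126, 1987.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

A. E. Gelfand and D. K. Dey. Bayesian model choice: asymptotics and exact calculations. *Journal of the Royal Statistical Society, Series B*, 56:501–514, 1994.

R. B. Grosse, Z. Ghahramani, and R. P. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.

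A. Katsevich. The Laplace asymptotic expansion in high dimensions. Preprint, 2024.

Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Mathematische Annalen*, 354:827–862, 2012.

A. K. Lew, M. Cusumano-Towner, and V. K. Mansinghka. Recursive Monte Carlo and variational inference with auxiliary variables. In *Uncertainty in Artificial Intelligence*, 2022.

S. M. Lewis and A. E. Raftery. Estimating Bayes factors via posterior simulation with the Laplace–Metropolis estimator. *Journal of the American Statistical Association*, 92:648–655, 1997.

J. D. McEwen et al. Machine learning assisted Bayesian model comparison: learnt harmonic mean estimator. arXiv:2111.12720, 2021.

M. Metodiev et al. Easily computed marginal likelihoods from posterior simulation using the THAMES estimator. arXiv:2305.08952, 2023.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

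M. A. Newton and A. E. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *Journal of the Royal Statistical Society, Series B*, 56:3–26, 1994.

G. Parisi and N. Sourlas. Supersymmetric field theories and stochastic differential equations. *Nuclear Physics B*, 206:321–332, 1982.

G. Petris and L. Tardella. New perspectives for estimating normalizing constants via posterior simulation. Manuscript, 2007.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer, 1986.

C. P. Robert and D. Wraith. Computational methods for Bayesian model choice. arXiv:0907.5123, 2009.

H. H. Rugh. Dynamical approach to temperature. *Physical Review Letters*, 78:772–774, 1997.

I. M. Skovgaard. On the density of minimum contrast estimators. *The Annals of Statistics*, 18:779–789, 1990.

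S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3:60–80, 1993.
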